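\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}

\title{Trust-Region Kernel Descent Finds Ground Energies on Randomly Initialized Hardware-Efficient Circuits with $2^n\,\mathrm{poly}(n)$ Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical studies suggest that variational quantum eigensolvers on $n$ qubits become easy to train once they have about $2^n$ parameters. We prove this, up to a factor polynomial in $n$, for a standard hardware-efficient ansatz with all angles trainable and initialized uniformly at random. For fixed accuracy and failure probability, $O(n^9 2^n)$ parameters suffice for second-order kernel descent with a trust region to approximate the ground energy of every observable of norm at most one. The number of iterations depends only on the accuracy, and no spectral gap is assumed. No circuit with $o(2^n/n)$ parameters can do this. With $2^n\mathrm{poly}(n)$ parameters, gradient descent also succeeds, provided that it receives small random perturbations or that the observable has polynomially many distinct eigenvalues. The results hold for all random circuits satisfying a second moment mixing condition. They follow from a restricted isometry property of the circuit's generators, which we show to persist on a ball containing the whole training path.
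\end{abstract}

\section{INTRODUCTION}

Variational quantum algorithms tune the angles of a quantum circuit so as to lower the expectation of an observable. The objective is not convex, and shallow circuits can have many poor local minima \cite{AK}. Deep circuits behave differently. In simulations, training starts to succeed when the number $m$ of angles becomes comparable to the dimension of the space that the circuit explores \cite{KLM,Larocca}. For a universal circuit preparing an $n$-qubit state, this dimension is of order $N=2^n$.

The closest convergence theorem known to us is due to You, Chakrabarti and Wu \cite{YCW}. It concerns gradient flow on circuits whose trainable rotations are separated by frozen Haar-random unitaries, and it requires $m$ to exceed a polynomial of higher degree in the dimension and the inverse spectral gap. This leaves open both the observed scaling and the circuits used in practice.

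Simon, Eble and Radons \cite{SER} proposed kernel descent, an optimizer that repeatedly builds a trigonometric model of order $L$ and minimizes it classically. They proved a local error estimate and tested the method on two families of circuits, one with random Pauli generators and one hardware-efficient. Their estimate does not specify how far the model can be trusted, and they make no claim that the method finds a global minimum.

In this article we settle both points for deep versions of these two families. After random initialization with $m\ge N\,\mathrm{poly}(n)$, the model is accurate up to a Euclidean distance of order $\sqrt{N/m}$. This exceeds the worst-case radius by a factor of order $\sqrt N$, and a move of this length can turn the output state by a constant angle in any direction. Consequently, for observables of norm at most one, kernel descent of order $L\geq2$ with a suitable trust region reaches the ground energy within $\varepsilon$ after
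\[
O\big(\varepsilon^{-2/(L-1)}\log(1/\varepsilon)\big)
\]
iterations, with high probability, once $m\ge N\,\mathrm{poly}(n,1/\varepsilon)$. The same geometry gives convergence theorems for gradient descent. The dependence of $m$ on $N$ is optimal up to logarithmic factors.

These circuits are exponentially large in $n$, as they must be to handle all observables. Our results concern their trainability and imply no quantum speedup.

\textbf{Content and Structure:} Section \ref{sec:alg} states the assumptions, the geometric theorem and the convergence guarantees, and compares them with earlier work. Section \ref{sec:ex} verifies the assumptions for the two circuit families. Section \ref{sec:concl} lists open questions. The proofs of the geometric theorem and of the results on gradient descent are in the appendices.

\section{ALGORITHM}\label{sec:alg}

Throughout, $c$ and $C$ without a subscript denote positive absolute constants, sufficiently small and sufficiently large respectively, which may change between occurrences. We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm.

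\subsection{Setting}

Let $N=2^n$, and consider
\[
U(\theta)=C_{m+1}R_m(\theta_m)C_m\cdots R_1(\theta_1)C_1,\qquad R_j(t)=e^{-itG_j/2},
\]
where the $C_j$ are $n$-qubit unitaries and the $G_j$ are traceless Hermitian matrices with $G_j^2=I$. Put $\psi(\theta)=U(\theta)|0\rangle^{\otimes n}$. The objective is
\[
f(\theta)=\langle\psi(\theta)|\M|\psi(\theta)\rangle .
\]
An \emph{observable} is always a Hermitian $\M$ with $\|\M\|\le1$, and $E_0$ denotes its least eigenvalue.

Let $\theta^0$ be the initial point. We assume that the triples $(C_j,G_j,\theta^0_j)$, $1\le j\le m$, are independent. Any of their entries may be deterministic. For $i\le j$, set
\[
A_{i,j}(\theta)=W^\dagger G_jW,\qquad W=R_j(\theta_j)C_j\cdots R_i(\theta_i)C_i .
\]
This is the $j$-th generator, pulled back to position $i$.

\begin{definition}
The initialized circuit has \emph{mixing length} $w$ if, for $w\le j\le m$, the matrix $A=A_{j-w+1,j}(\theta^0)$ satisfies
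\begin{equation}\label{eq:iso}
\frac{\|X\|_F^2}{2N}\le\E\,(\tr AX)^2\le\frac{2\|X\|_F^2}{N}
\quad\text{for all traceless Hermitian }X.
\end{equation}
\end{definition}

For a Haar-random conjugate of $G_j$, the expectation equals $N\|X\|_F^2/(N^2-1)$. Thus it is enough that $w$ consecutive gates form a good approximate $2$-design. We assume mixing length $w$ from now on. We also fix $\varepsilon,\delta\in(0,\frac12]$ and abbreviate
\[
\ell=\sqrt{N/m},\qquad \lambda=\log(m/\delta).
\]

\subsection{Technical preliminaries}

In each variable, $f$ is a linear combination of $1$, $\cos$ and $\sin$. Let $k_1(t)=(1+2\cos t)/3$ and $Q=\{0,\pm\frac{2\pi}3\}^m$, and let $|q|$ count the non-zero entries of $q$. The model of order $L$ at $p$, introduced in \cite{SER}, is
\begin{equation}\label{eq:model}
\tilde f(p+\vartheta)=\sum_{q\in Q,\ |q|\le L}f(p+q)\,\tilde K(q,\vartheta),
\qquad \tilde K(q,\vartheta)=\prod_{j=1}^mk_1(\vartheta_j-q_j).
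\end{equation}
It uses $D=\sum_{k\le L}2^k\binom mk$ evaluations. The next lemma bounds its error in terms of the holomorphic extension of $f$, with constants independent of $m$ and $L$.

\begin{lemma}\label{lem:model}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $0<\varrho\le1$, and suppose that $|f(p+z)|\le B$ for all $z\in\CC^m$ with $\|z\|\le\varrho$. Then, for all $L\geq1$ and all real $\vartheta$ with $\|\vartheta\|\le c_1\varrho/2$,
\[
|f(p+\vartheta)-\tilde f(p+\vartheta)|\le6B\Big(\frac{\|\vartheta\|}{c_1\varrho}\Big)^{L+1}.
\]
\end{lemma}

\begin{proof}
Assume $\vartheta\ne0$, put $S=c_1\varrho/\|\vartheta\|\ge2$, and consider the polynomial
\[
\Psi(s)=\sum_{q\in Q}s^{|q|}f(p+q)\tilde K(q,\vartheta).
\]
Interpolation at three equidistant nodes is exact on the span of $1,\cos,\sin$. Hence $\Psi(1)=f(p+\vartheta)$, while $\tilde f(p+\vartheta)$ is the sum of the coefficients of $\Psi$ up to degree $L$. For the same reason, $\Psi(s)$ arises from $f(p+\cdot)$ by applying, in the $j$-th variable, the functional
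\[
g\mapsto(1-s)k_1(t)g(0)+s\,g(t),\qquad t=\vartheta_j .
\]
This functional sends $1,\sin,\cos$ to $\mu,\mu\alpha,\mu\beta$, where
\[
\mu=1+(s-1)(1-k_1(t)),\qquad\alpha=\frac{s\sin t}\mu,\qquad\beta=1-\frac{s(1-\cos t)}\mu .
\]
Let $|s|\le S$. Since $S|t|\le c_1$ is small, we have $|\mu-1|\le St^2$, $\alpha=O(S|t|)$ and $\beta=1+O(St^2)$. We can therefore choose complex numbers $u,v=O(S|t|)$ with $\tan u=\alpha/\beta$ and $\cos v=\beta/\cos u$. On the span of $1,\cos,\sin$, the functional then equals
\[
g\mapsto\tfrac\mu2\big(g(u+v)+g(u-v)\big).
\]
So $\Psi(s)$ is $\prod_j\mu_j$ times an average of values $f(p+z)$ with $\|z\|\le CS\|\vartheta\|\le\varrho$. This gives $|\Psi(s)|\le Be^{S\|\vartheta\|^2}\le eB$. By Cauchy's estimate, the $k$-th coefficient of $\Psi$ is at most $eBS^{-k}$ in modulus. Now sum over $k>L$.
\end{proof}

\subsection{Strategy}

For an arbitrary circuit, one can only guarantee that $f$ is bounded by a constant on complex balls of radius of order $m^{-1/2}$. The following theorem enlarges this radius to $\ell$. It also shows that $\ell$ is the scale on which the state can be steered. Distances between states are measured in the Fubini--Study metric $\arccos|\langle\phi|\psi\rangle|$.

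\begin{theorem}\label{thm:geo}
There is an absolute constant $\kappa\ge1$ with the following property. Let $\Gamma\ge1$ and
\[
m\ge C\,\Gamma^2Nw\lambda^5 .
\]
With probability at least $1-\delta$, every $\theta\in\R^m$ with $\|\theta-\theta^0\|\le\Gamma\ell$ satisfies:
\begin{enumerate}[(i)]
\item $\|U(\theta+z)\|\le e^{\kappa\|z\|/\ell}$ for all $z\in\CC^m$ with $\|z\|\le\Gamma\ell$.
\item For every $v\perp\psi(\theta)$ there is $y\in\R^m$ with $\|y\|\le\kappa\ell\|v\|$ and $\partial_y\psi(\theta)\in v+\CC\psi(\theta)$.
\item If $\|\theta-\theta^0\|+\kappa\ell s<\Gamma\ell$, then every state within distance $s$ of $\psi(\theta)$ equals $\psi(\theta')$, up to a phase, for some $\theta'$ with $\|\theta'-\theta\|\le\kappa\ell s$.
\end{enumerate}
\end{theorem}

The event in this theorem does not involve the observable. The proof, given in Appendix \ref{app:geo}, has three steps.
\begin{enumerate}
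\item Cut the circuit into segments of about $Nw\lambda^3$ gates. At $\theta^0$, the generators of each segment act as a restricted isometry on traceless matrices of rank two.
\item Show deterministically that this property survives every change of the angles whose Euclidean norm is at most $c(w\lambda^5)^{-1/2}$.
\item Add up the segments. Changes in the other segments only conjugate the generators of a given segment by a common unitary, and this preserves the property.
\end{enumerate}

\subsection{Description of the algorithm}

Kernel descent leaves the inner minimization to the user. We take it to be minimization over a ball of radius $r\ell$, see Algorithm \ref{alg}.

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{order $L$, relative radius $r$, number of iterations $T$, initial point $\theta^0$}
\Output{point $\theta^T$}
\For{$t=0,\dots,T-1$}{
Build the model $\tilde f_t$ of order $L$ at $\theta^t$ according to \eqref{eq:model}\;
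Let $\theta^{t+1}$ minimize $\tilde f_t$ on $\{\theta:\|\theta-\theta^t\|\le r\sqrt{N/m}\}$\;
}
\caption{Trust-Region Kernel Descent}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:kd}
Suppose that the initialized circuit has mixing length $w$.
\begin{enumerate}[(i)]
\item Let $L\ge2$, $r=c\,\varepsilon^{1/(L-1)}$ and $T=\lceil Cr^{-2}\log(1/\varepsilon)\rceil$. If
\[
m\ge C\,\varepsilon^{-2/(L-1)}\log^2(1/\varepsilon)\,Nw\lambda^5,
\]
then, with probability at least $1-\delta$, Algorithm \ref{alg} achieves $f(\theta^T)\le E_0+\varepsilon$ for every observable.
\item Let $r=2\kappa$ and $T=1$. If $m\ge CNw\lambda^5$, then, with probability at least $1-\delta$, Algorithm \ref{alg} achieves $f(\theta^1)\le E_0+C2^{-L}$ for every observable and every $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
The holomorphic extension of $f$ is $f(\theta+z)=\langle0|U(\theta+\bar z)^\dagger\M U(\theta+z)|0\rangle$. Under Theorem \ref{thm:geo}(i), it is bounded by $e^{2\kappa\|z\|/\ell}$. Note that the hypothesis of that theorem implies $\Gamma\ell\le1$.

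For (i), apply Theorem \ref{thm:geo} with $\Gamma=1+Tr$. We have $\|\theta^t-\theta^0\|\le tr\ell$. By Lemma \ref{lem:model} with $\varrho=\ell$, each model differs from $f$ by at most $(Cr)^{L+1}$ on its trust region.

Write $\psi(\theta^t)=\cos\alpha\,\phi+\sin\alpha\,\chi$, where $\phi$ is a ground state, $\chi\perp\phi$ is a unit vector and $0\le\alpha\le\pi/2$. The excess energy is
\[
\mathcal E_t:=f(\theta^t)-E_0=\sin^2\alpha\,\langle\chi|(\M-E_0)|\chi\rangle .
\]
Put $s=r/\kappa$. By Theorem \ref{thm:geo}(iii), the trust region contains a point at which $\alpha$ is replaced by $\max(\alpha-s,0)$. Since $\sin(\alpha-s)\le\sin\alpha\cos s$, its excess energy is at most $\mathcal E_t\cos^2s$. Comparing $\theta^{t+1}$ with this point gives
\[
\mathcal E_{t+1}\le(1-cr^2)\mathcal E_t+2(Cr)^{L+1}.
\]
As $\mathcal E_0\le2$ and $L\ge2$, it follows that $\mathcal E_T\le2e^{-cr^2T}+(Cr)^{L-1}\le\varepsilon$.

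For (ii), take $\Gamma=4\kappa/c_1$. By Theorem \ref{thm:geo}(iii) with $s=\pi/2$, the trust region contains a point with $f=E_0$. By Lemma \ref{lem:model} with $\varrho=\Gamma\ell$, the model error on the trust region is at most $6e^{2\kappa\Gamma}2^{-L-1}$.
\end{proof}

The proof of (i) tolerates any further model error of size $(Cr)^{L+1}$. Since $\sum_{q\in Q}\tilde K(q,\vartheta)^2=1$, each evaluation may be off by $r^{L+1}/\sqrt D$. For fixed $L$, this requires a number of shots polynomial in $m$, $1/\varepsilon$ and $\log(1/\delta)$. By Cauchy's estimate, one may also replace the model with its Taylor polynomial of order $L$, which is that of $f$. For $L=2$, the inner problem then becomes the classical trust-region subproblem \cite{MS}.

\subsection{Comparison with existing approaches}

\subsubsection{Comparison with gradient descent}

Kernel descent with $L=1$ and a single inner gradient step is gradient descent. It can be slowed down by saddle points at excited states, but it still succeeds with $m$ nearly linear in $N$.

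\begin{theorem}\label{thm:gd}
There is an absolute constant $\eta>0$ with the following property. Suppose that the initialized circuit has mixing length $w$. Fix an observable, and run gradient descent from $\theta^0$ with learning rate $\eta N/m$.
\begin{enumerate}[(i)]
\item Suppose that $\M$ has $d$ distinct eigenvalues and that $\theta^0$ has a density, conditionally on the $C_j$ and $G_j$. If $m\ge Cd^2Nw\lambda^5$, then, with probability at least $1-\delta$, the iterates converge to a point with $f=E_0$.
\item Let $\M$ be arbitrary and $\tau=\lceil C\lambda/\varepsilon\rceil$. Before each batch of $\tau$ steps, add independent centered Gaussian noise of standard deviation $\ell(\delta/m)^3$ to every angle. If $m\ge C\varepsilon^{-4}Nw\lambda^9$, then, with probability at least $1-2\delta$, one of the first $65\tau^4$ iterates satisfies $f\le E_0+\varepsilon$.
\end{enumerate}
\end{theorem}

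The proof is in Appendix \ref{app:gd}. Part (i) covers Pauli observables and fidelity costs, where $d=2$, and unweighted MaxCut, where $d\le n^2$.

\subsubsection{Comparison with earlier convergence results}

Larocca et al.\ \cite{Larocca} relate overparametrization to the saturation of the rank of the quantum Fisher information. Random field models show a transition in the distribution of local minima \cite{Anschuetz,AK,MFV}. These results describe the landscape and do not bound the progress of an optimizer. Convergence is known under an assumption of local surjectivity \cite{Wiedmann}, and it has been studied for optimization over unrestricted unitaries \cite{Qin}. Theorem \ref{thm:geo} proves a quantitative form of local surjectivity for an ordinary circuit, on a region that the optimizer does not leave.

The plan of controlling the Jacobian at a random point and then in a surrounding ball comes from the theory of wide neural networks \cite{Du}. It was brought to quantum circuits in \cite{YCW}. That work also treats ans\"atze confined to invariant subspaces, which we do not consider. For universal circuits, we remove the frozen Haar unitaries, dispense with the spectral gap for approximate optimization, and lower the dependence on the dimension to nearly linear. A standard covering argument shows that there is little room left.

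\begin{proposition}
If a circuit satisfies $\min f\le E_0+\frac12$ for every observable, then $m\ge cN/n$.
\end{proposition}

\begin{proof}
Taking $\M=-|\phi\rangle\langle\phi|$ shows that every unit vector $\phi$ has overlap at least $1/\sqrt2$ in modulus with some $\psi(\theta)$. Round each angle to a grid of $16m$ equidistant points. Since $\|\partial_j\psi\|=\frac12$, the overlap stays above $\frac12$. The vectors having such an overlap with a given state have Haar measure $(3/4)^{N-1}$. Hence $(16m)^m\ge(4/3)^{N-1}$.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

We now bound the mixing length of the two families used in the experiments of \cite{SER}, at arbitrary depth.

\subsection{Circuits with random Pauli generators}

Let $G_j$ be a uniformly random non-identity Pauli string, independent of $C_j$. These strings form an orthogonal basis of the traceless Hermitian matrices, so
\[
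\E\,(\tr C_j^\dagger G_jC_jX)^2=\frac{N\|X\|_F^2}{N^2-1}.
\]
Thus $w=1$, whatever the distribution of the $C_j$ and of the initial angles. For fixed $\varepsilon$ and $\delta$, Theorem \ref{thm:kd} applies from $m=O(n^52^n)$ onwards.

\subsection{The hardware-efficient ring ansatz}

This ansatz, taken from \cite{KB}, acts on $n\ge3$ qubits arranged in a ring. It begins with an $R_X$ gate on each qubit. Each subsequent layer consists of $R_{ZZ}$ gates on all neighboring pairs, then $R_Y$ gates on all qubits, then $R_X$ gates on all qubits. Every gate has its own trainable angle, and the initial angles are the only source of randomness.

\begin{proposition}
Let the initial angles be independent Gaussians with arbitrary means and standard deviation $\sigma$, or independent and uniform on $[-\pi,\pi)$, in which case put $\sigma=\infty$. Then the ring ansatz has mixing length $w\le Cn^2(n^2+\sigma^{-2})$.
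\end{proposition}

\begin{proof}
For a random unitary $W$, define the moment operator $\mathcal T_W(Y)=\E\,W^{\otimes2}Y(W^\dagger)^{\otimes2}$ on matrices with the Frobenius inner product. For Haar-random $W$, it is the orthogonal projection $\Pi$ onto the invariants. Every moment operator is a contraction that commutes with $\Pi$ and fixes its range. Let $\Pi_{i,i+1}$ be the moment operator of a Haar-random gate on qubits $i,i+1$. We use the spectral gap bound of Brand\~ao, Harrow and Horodecki \cite{BHH}, which for second moments on qubits states that
\begin{equation}\label{eq:bhh}
\sum_{i=1}^{n-1}(I-\Pi_{i,i+1})\succeq c\,(I-\Pi).
\end{equation}

Up to deterministic unitaries on its two sides, a layer is a product of $3n$ rotations by centered angles. Their generators are $Z_iZ_{i+1}$, $Y_i$ and $X_i'$, where $X'_i$ is a fixed rotation of $X_i$ about the $Y$ axis. Their moment operators $T_1,\dots,T_{3n}$ are Hermitian with eigenvalues in $\{1,e^{-\sigma^2/2},e^{-2\sigma^2}\}$. Let $Q_k$ project onto the orthogonal complement of the fixed space of $T_k$.

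The five generators on qubits $i,i+1$ generate $\mathfrak{su}(4)$. So the sum of the corresponding $Q_k$ dominates $c(I-\Pi_{i,i+1})$, and by compactness $c$ does not depend on the means. With \eqref{eq:bhh} we obtain $\sum_kQ_k\succeq c(I-\Pi)$.

Let $v_0\in\ker\Pi$, $v_k=T_kv_{k-1}$, $d_k=\|v_{k-1}\|^2-\|v_k\|^2$ and $\Delta=\sum_kd_k$. The list of eigenvalues gives
\[
\|v_k-v_{k-1}\|^2\le d_k,\qquad\|Q_kv_{k-1}\|^2\le(1+\sigma^{-2})d_k .
\]
Therefore $\|Q_kv_0\|^2\le2(1+\sigma^{-2})d_k+6n\Delta$. Summing over $k$ yields $\Delta\ge c\|v_0\|^2/(n^2+\sigma^{-2})$.

It follows that $\|\mathcal T_W-\Pi\|\le N^{-3}$ for every run $W$ of consecutive gates that contains $Cn(n^2+\sigma^{-2})$ complete layers. Then
\[
\E\,(\tr G_jWXW^\dagger)^2=\langle G_j\otimes G_j,\mathcal T_W(X\otimes X)\rangle
\]
differs from its Haar value by at most $N^{-2}\|X\|_F^2$. This proves \eqref{eq:iso}.
\end{proof}

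For uniform initialization, $w=O(n^4)$. For fixed $\varepsilon$ and $\delta$, Theorem \ref{thm:kd} therefore applies from $m=O(n^92^n)$ onwards, and Theorem \ref{thm:gd}(ii) from $m=O(n^{13}2^n)$ onwards.

\section{CONCLUSION}\label{sec:concl}

For randomly initialized circuits of polynomial mixing length and at fixed accuracy, the number of parameters needed to find all ground energies by training exceeds the number needed to represent them by a factor at most polynomial in $n$. In this regime the order $L\ge2$ of trust-region kernel descent determines the admissible step length, and through it a bound on the number of iterations that is independent of the size of the system.

Several questions remain open.
\begin{itemize}
\item Our constants and powers of $n$ are far from what simulations suggest. Do $O(2^n)$ parameters suffice for the ring ansatz?
\item Can the perturbations in Theorem \ref{thm:gd}(ii) be dropped for observables with exponentially many distinct eigenvalues?
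\item We confine the inner loop to a trust region. Our results do not explain the tolerance of large learning rates observed in \cite{SER}.
\item Is there an analogue of Theorem \ref{thm:geo} for ans\"atze with a small dynamical Lie algebra, with $N$ replaced by the dimension of the orbit of the initial state?
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:geo}}\label{app:geo}

Let $\mathcal X$ be the set of Hermitian $N\times N$ matrices of rank two whose non-zero eigenvalues are $\pm\frac12$. It is invariant under unitary conjugation. Its elements are traceless and satisfy $\|X\|_1=1$ and $\|X\|_F^2=\frac12$.

The first lemma extends, up to constant factors, the rank two case of Liu's restricted isometry theorem \cite{Liu} from independent measurements to adapted ones. Its proof combines sequential covers and tangent sequences \cite{RST}, the mistake bound for online learning of quantum states \cite{ACHKN}, and a decomposition into scales in the spirit of \cite{HR}.

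\begin{lemma}\label{lem:rip}
Let $A_1,\dots,A_k$ be traceless Hermitian matrices of norm at most one, adapted to a filtration $(\mathcal F_j)_{j\ge0}$. Suppose that $A_j$ satisfies \eqref{eq:iso} conditionally on $\mathcal F_{j-1}$. Let $0<\delta'<1$ and $k\ge CN\Xi$, where $\Xi=n^2\log(2k)+\log(1/\delta')$. Then, with probability at least $1-\delta'$,
\begin{align*}
\sum_j(\tr A_jX)^2&\le\frac{Ck}N\|X\|_1^2&&\text{for all Hermitian }X,\\
\sum_j(\tr A_jX)^2&\ge\frac{ck}N&&\text{for all }X\in\mathcal X.
\end{align*}
\end{lemma}

\begin{proof}
Using fresh independent randomness for each $j$, draw $A'_j$ from the conditional law of $A_j$ given $\mathcal F_{j-1}$. Given $\mathcal F_{j-1}$ and $A'_1,\dots,A'_{j-1}$, the matrices $A_j$ and $A'_j$ are then independent and identically distributed. Let $\E'$ denote expectation over the fresh randomness only. For Hermitian $X$ with $\|X\|_1=1$, put $Z_j=\tr A_jX$ and $Z'_j=\tr A'_jX$.

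\emph{A finite family of predictors.} Fix $\gamma\in(0,1)$ and let $\nu=2\log(2N)/\gamma^2$. Write $\hat A=A\oplus(-A)$. A \emph{code} selects, for each $j$, one of the five instructions $B_j\in\{0,\pm\hat A_j,\pm\hat A'_j\}$, with at most $\nu$ instructions different from $0$. There are at most $(4k+1)^\nu$ codes. A code defines
\[
Y_j=\gamma\sum_{i<j}B_i,\qquad\omega_j=e^{Y_j}/\tr e^{Y_j}.
\]
For a fixed code, $\omega_j$ depends only on the rounds before $j$.

We claim that for every outcome and every $X$ there is a code such that, in all rounds with instruction $0$,
\begin{equation}\label{eq:pred}
|Z_j-\tr\hat A_j\omega_j|\le\gamma\quad\text{and}\quad|Z'_j-\tr\hat A'_j\omega_j|\le\gamma .
\end{equation}
Let $\hat X=X_+\oplus X_-$, where $X_\pm$ are the positive and negative parts of $X$. This is a density matrix with $\tr\hat A\hat X=\tr AX$. Whenever \eqref{eq:pred} holds, choose $B_j=0$. Otherwise choose $B_j$ with $\tr B_j(\hat X-\omega_j)>\gamma$. The Golden--Thompson inequality and Hoeffding's lemma give
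\[
\log\tr e^{Y_j+\gamma B_j}\le\log\tr e^{Y_j}+\gamma\tr B_j\omega_j+\gamma^2/2 .
\]
So each non-zero instruction lowers $\log\tr e^{Y_j}-\tr Y_j\hat X$ by at least $\gamma^2/2$. This quantity is non-negative and starts at $\log(2N)$. Hence at most $\nu$ such instructions occur, which proves the claim.

\emph{Comparison at one scale.} For a fixed code, let $I_j$ and $I'_j$ be the indicators of $|\tr\hat A_j\omega_j|>2\gamma$ and $|\tr\hat A'_j\omega_j|>2\gamma$. Given the past, they are independent with a common mean $p$. The conditional expectation of $e^{(I_j-4I'_j)/2}$ is
\[
\big(1+(e^{1/2}-1)p\big)\big(1-(1-e^{-2})p\big)\le1 .
\]
Let $S_\gamma$ be the maximum of $\sum_j(I_j-4I'_j)$ over all codes. Then $\E e^{S_\gamma/2}\le(4k+1)^\nu$. By the inequalities of Jensen and Markov,
\begin{equation}\label{eq:S}
\E'S_\gamma\le2\nu\log(4k+1)+2\log(1/\delta'')
\end{equation}
with probability at least $1-\delta''$. By \eqref{eq:pred}, every $X$ satisfies
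\begin{equation}\label{eq:count}
\#\{j:|Z_j|>3\gamma\}\le4\,\#\{j:|Z'_j|>\gamma\}+5\nu+S_\gamma .
\end{equation}
The same argument gives \eqref{eq:S} and \eqref{eq:count} with the roles of $A_j$ and $A_j'$ exchanged, $\E'$ keeping its meaning.

\emph{Summation over scales.} Let $\gamma$ range over $2^{-1},\dots,2^{-J}$, where $J=\lceil n/2\rceil+4$, and take $\delta''=\delta'/(2J)$. For $|x|\le1$,
\[
x^2\le\frac1{28N}+36\sum_\gamma\gamma^2\mathbf 1\{|x|>3\gamma\},\qquad
\sum_\gamma\gamma^2\mathbf 1\{|x|>\gamma\}\le\tfrac43x^2 .
\]
Multiply \eqref{eq:count} and its counterpart by $36\gamma^2$, sum over $\gamma$, and apply $\E'$. With probability at least $1-\delta'$ we obtain, for all $X$,
\begin{align*}
\sum_jZ_j^2&\le192\sum_j\E'Z_j'^2+\frac k{28N}+C\Xi,\\
\sum_j\E'Z_j'^2&\le192\sum_jZ_j^2+\frac k{28N}+C\Xi .
\end{align*}
By \eqref{eq:iso}, applied to the traceless part of $X$, we have $\E'Z_j'^2\le2/N$. For $X\in\mathcal X$ we also have $\E'Z_j'^2\ge1/(4N)$. Both assertions now follow from the lower bound on $k$.
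\end{proof}

By duality, for Hermitian matrices $A_j$ the statements
\begin{equation}\label{eq:dual}
\sum_j(\tr A_jX)^2\le b^2\|X\|_1^2\ \text{ for all Hermitian }X,
\qquad
\Big\|\sum_jy_jA_j\Big\|\le b\|y\|\ \text{ for all real }y
\end{equation}
are equivalent. The second lemma passes from sums to ordered products. It uses the bisection argument familiar from the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:prod}
Let $A_1,\dots,A_P$ be Hermitian matrices of norm at most one that satisfy \eqref{eq:dual} with $b\ge1$. Let $h\ge1+\log_2P$ be an integer. For $z\in\CC^P$, put
\[
V(z)=e^{-iz_PA_P/2}\cdots e^{-iz_1A_1/2},\qquad S(z)=-\frac i2\sum_jz_jA_j .
\]
If $\|z\|\le1/(2hb)$, then
\[
\|V(z)-I-S(z)\|\le2hb^2\|z\|^2\quad\text{and}\quad\|V(z)-I\|\le2b\|z\| .
\]
\end{lemma}

\begin{proof}
For an interval $J$ of indices, define $z_J$, $V_J$ and $S_J$ by restriction, and let $E_J=V_J-I-S_J$. Splitting $z$ into real and imaginary parts gives $\|S_J\|\le b\|z_J\|$. We show by induction on $k\le h$ that
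\[
\|E_J\|\le2kb^2\|z_J\|^2\quad\text{whenever }|J|\le2^{k-1}.
\]
Since $2kb\|z_J\|\le1$, this bound implies $\|V_J-I\|\le2b\|z_J\|$.

The case $k=1$ follows from the exponential series. For the inductive step, split $J$ into consecutive halves $J'$ and $J''$. Then
\[
E_J=E_{J'}+E_{J''}+(V_{J''}-I)(V_{J'}-I).
\]
The last term has norm at most $4b^2\|z_{J'}\|\|z_{J''}\|\le2b^2\|z_J\|^2$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
\emph{The initial point.} Let $P=\lceil CNw\lambda^3\rceil$, so that $P\le m$ by hypothesis. Partition $\{1,\dots,m\}$ into intervals, called segments, of lengths between $P$ and $2P$. Fix a segment $J$ with first index $i$, and write $A_j(\theta)=A_{i,j}(\theta)$ for $j\in J$.

Set aside the first $w-1$ indices of $J$ and divide the rest into residue classes modulo $w$. Each class has between $P/(2w)$ and $2P/w$ elements. The matrix $A_j(\theta^0)$ is $A_{j-w+1,j}(\theta^0)$ conjugated by a unitary that depends only on the triples with index at most $j-w$. Hence each class satisfies the conditional form of \eqref{eq:iso}. Since $n\le2\lambda$, Lemma \ref{lem:rip} applies to it with $\delta'=\delta/m$.

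Take a union bound over all classes of all segments. The indices set aside contribute at most $w\|X\|_1^2\le(P/N)\|X\|_1^2$. Thus, with probability at least $1-\delta$, every segment satisfies, at $\theta=\theta^0$,
\begin{equation}\label{eq:frame}
\Big\|\sum_{j\in J}y_jA_j(\theta)\Big\|\le b\|y\|\quad(y\text{ real}),
\qquad
\sum_{j\in J}(\tr A_j(\theta)X)^2\ge a^2\quad(X\in\mathcal X),
\end{equation}
where $a=c\sqrt{P/N}$ and $b=C\sqrt{P/N}\geq\max(a,1)$. The rest of the proof is deterministic.

\emph{Persistence.} Put $h=1+\lceil\log_2m\rceil$ and $\rho=a/(40hb^2)$. Then $\rho\ge c(w\lambda^5)^{-1/2}$, and the hypothesis on $m$ gives $\Gamma\ell\le\rho$.

Let $W_J(\theta)$ be the product of the gates $R_j(\theta_j)C_j$ of the segment. Moving the additional rotations to the right, one after another, gives
\begin{equation}\label{eq:fact}
W_J(\theta+z)=W_J(\theta)V_\theta(z_J)
\end{equation}
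for real $\theta$. Here $V_\theta$ is the product from Lemma \ref{lem:prod} formed with the $A_j(\theta)$. Write $V$ and $S$ for the product and the sum at $\theta^0$. Let $\|\theta-\theta^0\|\le\rho$ and $x=(\theta-\theta^0)_J$. Differentiating \eqref{eq:fact} shows that
\[
-\frac i2\sum_{j\in J}y_jA_j(\theta)=W_J(\theta)^\dagger\partial_yW_J(\theta)=V(x)^\dagger\partial_yV(x).
\]
Lemma \ref{lem:prod} applies on the ball of radius $2\rho$. Together with Cauchy's estimate, it gives $\|\partial_yV(x)-S(y)\|\le8hb^2\rho\|y\|$ and $\|V(x)-I\|\le2b\rho$. Since $V(x)$ is unitary, we conclude that
\[
\Big\|\sum_{j\in J}y_j\big(A_j(\theta)-A_j(\theta^0)\big)\Big\|\le20hb^2\rho\|y\|=\frac a2\|y\| .
\]
By the duality \eqref{eq:dual} and the triangle inequality, \eqref{eq:frame} holds at $\theta$ with $2b$ and $a/2$ in place of $b$ and $a$.

\emph{Proof of (i).} Let $\|z\|\le\Gamma\ell$, so that $\|z\|\le1/(4hb)$. Apply Lemma \ref{lem:prod} at $\theta$ to every segment. There are at most $m/P$ segments, so \eqref{eq:fact} and the Cauchy--Schwarz inequality give
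\[
\|U(\theta+z)\|\le\prod_J(1+4b\|z_J\|)\le\exp\big(4b\sqrt{m/P}\,\|z\|\big)\le e^{C\|z\|/\ell}.
\]

\emph{Proof of (ii).} Within one segment, the matrices $A_{1,j}(\theta)$ arise from the $A_{i,j}(\theta)$ by a common unitary conjugation. There are at least $m/(2P)$ segments. Therefore
\begin{equation}\label{eq:low}
\sum_{j=1}^m(\tr A_{1,j}(\theta)X)^2\ge\frac m{2P}\cdot\frac{a^2}4\ge\frac c{\ell^2}\qquad(X\in\mathcal X).
\end{equation}
We have $\partial_j\psi=-\frac i2U(\theta)A_{1,j}(\theta)|0\rangle$. For a unit vector $v\perp\psi(\theta)$, put $u=U(\theta)^\dagger v$ and $X=-\frac i2(|0\rangle\langle u|-|u\rangle\langle0|)$. Then $X\in\mathcal X$ and $\operatorname{Re}\langle v|\partial_j\psi\rangle=\frac12\tr A_{1,j}(\theta)X$.

Consider the real-linear map sending $y$ to the component of $\partial_y\psi$ orthogonal to $\psi$. By \eqref{eq:low}, its adjoint is bounded below by $c/\ell$. So the map is onto, and its pseudoinverse has norm at most $C\ell$.

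\emph{Proof of (iii).} By (ii), the map from parameters to projective space is a submersion on the ball. Lift a shortest geodesic from $\psi(\theta)$ to the given state by means of the pseudoinverse of the differential. The lift has speed at most $\kappa\ell$ per unit length. It therefore stays in a compact subset of the open ball and exists along the whole geodesic.
\end{proof}

\section{Proof of Theorem \ref{thm:gd}}\label{app:gd}

Work on the event of Theorem \ref{thm:geo}, with $\Gamma$ to be chosen, and use the coordinates $\theta=\theta^0+\ell z$. Put $F(z)=f(\theta^0+\ell z)$. By Theorem \ref{thm:geo}(i), Cauchy's estimate and polarization, the derivatives of orders one to three of $F$ and of $\psi$ have norm at most an absolute constant $\beta\ge1$ on $\{\|z\|\le\Gamma\}$.

Set $\eta=1/(2\beta)$. Gradient descent becomes $z^+=z-\eta\nabla F(z)$. Inside the ball, each step has length at most $\frac12$ and satisfies
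\begin{equation}\label{eq:desc}
F(z^+)\le F(z)-\frac{\|z^+-z\|^2}{2\eta}.
\end{equation}

\begin{lemma}\label{lem:saddle}
There is an absolute constant $c_0>0$ such that the following holds at every point of the ball. With $\Sigma=\|(\M-F)\psi\|$ and $\mathcal E=F-E_0$, we have $\|\nabla F\|\ge c_0\Sigma$. Moreover, either $\|\nabla F\|\ge c_0\mathcal E$, or $\nabla^2F$ has an eigenvalue at most $-c_0\mathcal E$.
\end{lemma}

\begin{proof}
Let $\M'=\M-F$, with $F$ evaluated at the given point, so that $\M'\psi\perp\psi$. Denoting derivatives in a direction $y$ by dots, we have
\[
\dot F=2\operatorname{Re}\langle\dot\psi|\M'\psi\rangle,\qquad
\ddot F=2\langle\dot\psi|\M'|\dot\psi\rangle+2\operatorname{Re}\langle\ddot\psi|\M'\psi\rangle .
\]
If $\Sigma>0$, Theorem \ref{thm:geo}(ii) gives $y$ with $\|y\|\le\kappa$ and $\dot\psi\in\M'\psi/\Sigma+\CC\psi$. Then $\dot F=2\Sigma$, which proves the first claim.

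Next let $\phi$ be a ground state. Apply Theorem \ref{thm:geo}(ii) to its component orthogonal to $\psi$. This gives $y$ with $\|y\|\le\kappa$ and $\dot\psi=\phi+\zeta\psi$, where $|\zeta|\le1+\beta\kappa$. Hence $\ddot F\le-2\mathcal E+C\Sigma$. If $C\Sigma<\mathcal E$, the Hessian has an eigenvalue at most $-\mathcal E/\kappa^2$. Otherwise the first claim gives $\|\nabla F\|\ge c\,\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}(i)]
Let $E_0<\dots<E_{d-1}$ be the distinct eigenvalues. On $[E_i,E_{i+1}]$, define $\omega(u)=\sqrt{(u-E_i)(E_{i+1}-u)}$. Since $(\M-E_i)(\M-E_{i+1})\succeq0$, we have $\Sigma\ge\omega(F)$.

Along a step from $z$ to $z^+$, the gradient has norm at most $2\|\nabla F(z)\|$, and $F$ takes every value between $F(z^+)$ and $F(z)$. Lemma \ref{lem:saddle} and \eqref{eq:desc} therefore give, for every non-zero step,
\[
\|z^+-z\|\le\frac{2\,(F(z)-F(z^+))}{\|\nabla F(z)\|}\le\frac4{c_0}\int_{F(z^+)}^{F(z)}\frac{\mathrm du}{\omega(u)} .
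\]
The integral over each $[E_i,E_{i+1}]$ equals $\pi$. Take $\Gamma=1+4\pi d/c_0$. By induction the path never leaves the ball, and it has finite length. It thus converges to a critical point. By Lemma \ref{lem:saddle}, either $F=E_0$ there or the Hessian has a negative eigenvalue.

The second possibility is excluded as in \cite{Lee}. Fix the $C_j$ and $G_j$, let $\Phi$ be the gradient descent map on parameter space, and let $O$ be the open set on which its derivative is invertible. The ball lies in $O$, since $\eta\beta=\frac12$.

Consider a fixed point in $O$ at which the derivative of $\Phi$ has an eigenvalue greater than one. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, it has a neighborhood such that the points whose forward orbit stays in that neighborhood form a null set. Countably many of these neighborhoods cover all such fixed points, and preimages of null sets under $\Phi|_O$ are null. So the initial points whose orbit stays in $O$ and converges to such a fixed point form a null set. Since $\theta^0$ has a conditional density, it avoids this set almost surely.
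\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}(ii)]
We adapt the coupling argument of \cite{Jin}. Put $\Gamma=25\tau^2$, $\gamma=c_0\varepsilon$ and $\Delta=1/(16\tau^3)$. Consider the first $65\tau^3$ batches. The hypothesis on $m$ ensures $65\tau^3\le m$ and $\Delta/(2\beta)\ge1/m$. By Markov's inequality, a given noise vector has norm greater than $\Delta/(2\beta)$ with probability at most $\delta/(2m)$.

As long as this does not happen, the noise moves the point by at most $3$ in total and raises $F$ by at most $3$ in total. By \eqref{eq:desc}, the squared lengths of the gradient steps then sum to at most $5$. The Cauchy--Schwarz inequality and induction keep the path within distance $22\tau^2$ of the origin. Any single batch of steps started within distance one of the path stays in the ball as well.

Suppose that a batch begins, before the noise is added, at a point $z$ with $F(z)>E_0+\varepsilon$. Call a point $y_0$ with $\|y_0-z\|\le\Delta/(2\beta)$ \emph{slow} if its gradient descent iterates satisfy $F(y_\tau)>F(y_0)-\Delta$. For a slow point, \eqref{eq:desc} gives
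\[
\|y_t-z\|\le\frac{\Delta}{2\beta}+\sqrt{\tau\Delta}\le\frac1{2\tau}\qquad(0\le t\le\tau).
\]

If $\|\nabla F(z)\|\ge\gamma$, the first step already gains $\eta\gamma^2/8\ge\Delta$, so no point is slow. Otherwise, by Lemma \ref{lem:saddle}, the least eigenvalue of $H=\nabla^2F(z)$ is at most $-\gamma$. Let $u$ be a corresponding unit eigenvector. It is an eigenvector of the positive matrix $I-\eta H$ with eigenvalue $\xi=\|I-\eta H\|\ge1+\eta\gamma$.

Take two slow points with $y_0-y'_0=\mu u$. Then
\[
y_{t+1}-y'_{t+1}=(I-\eta H_t)(y_t-y'_t),
\]
where $H_t$ is the average of the Hessian between $y_t$ and $y'_t$, and $\eta\|H_t-H\|\le1/(4\tau)$. The product of these $\tau$ matrices differs from $(I-\eta H)^\tau$ by at most $(e^{1/4}-1)\xi^\tau\le\xi^\tau/2$ in norm. Since $\|y_\tau-y'_\tau\|\le1$, we get
\[
|\mu|\le2(1+\eta\gamma)^{-\tau}\le(\delta/m)^5 .
\]
The component of the noise along $u$ has standard deviation $(\delta/m)^3$ and is independent of the other components. So the perturbed point is slow with probability at most $(\delta/m)^2\le\delta/(2m)$.

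By a union bound, with probability at least $1-\delta$ every batch that begins above $E_0+\varepsilon$ lowers $F$ by at least $\Delta/2$. Since $|F|\le1$, there cannot be more than $4/\Delta=64\tau^3$ such batches in a row. Adding the failure probability of Theorem \ref{thm:geo} completes the proof.
\end{proof}

\end{document}
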